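\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{ADMM Aggregation over Triples Can Stay Private for $n^{1/2+o(1)}$ Iterations, and for a Generic Penalty No Longer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning needs a way to average local models without revealing them. Jeon, Ferdous, Rahman and Walid proposed to run ADMM while regrouping the $n$ users in every iteration, so that only group sums become public. They base their groups on Kirkman triple systems, which keep any two users from meeting twice for $(n-1)/2$ iterations. We determine, up to a polylogarithmic factor, how many iterations a schedule of triples can protect when the ADMM penalty is fixed, public and generic. As in their work, privacy means that no single honest-but-curious user can solve exactly for another user's model. For an absolute constant $C$ and large $n$, every schedule of triples with at least $\sqrt n\log^C n$ iterations fails for all but at most $n^3$ values of the penalty. Even if no pair meets twice, almost every triple then contains a user who recovers the models of both partners. Conversely, an explicit schedule is private for $\Omega(\sqrt n)$ iterations at every penalty. The barrier does not extend to groups of four, which reach $\Omega(n^{3/5})$ iterations for infinitely many $n$.
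\end{abstract}

\section{Introduction}
Sites that hold sensitive data can train a common model by repeatedly averaging their local models. The local models can themselves disclose training data, so the averaging should conceal them. This is harder without a trusted server, because the sites that carry out the computation also see its intermediate values.

Jeon et al.~\cite{jeon} address the problem through the communication pattern alone. They compute the average with the Alternating Direction Method of Multipliers (ADMM). In each iteration, a user shows its message only to a small group, and each group announces its sum. The \emph{gap} $t_g$ is the number of iterations after which two users meet again, and their Theorem~III.2 asserts privacy for $2t_g-1$ iterations. This turns privacy into a question of design theory. With groups of three, the size on which their construction is based, a Kirkman triple system attains the largest possible gap, $(n-1)/2$, whenever $n\equiv3\pmod 6$~\cite{rw}.

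The asserted guarantee already fails at iteration $t_g+1$, because a second meeting reveals a model (Lemma~\ref{lem:repeat}). One might still hope that a well-chosen design protects its first $t_g$ iterations, or a constant fraction of them. We show that, for a generic penalty, no design with triples comes close. Throughout, the penalty $\rho$ is fixed and public, the adversary is one honest-but-curious user, and a leak means exact recovery. We prove the following.

\begin{itemize}
\item For large $n$, a schedule of triples with at least $\sqrt n\log^Cn$ iterations is private for at most $n^3$ values of $\rho$, all algebraic. If no pair meets twice, then at every other $\rho$ almost every triple contains a user who recovers both partners' models (Theorem~\ref{thm:main}). This covers every large Kirkman triple system, with its classes in any order.

\item The bound is tight up to the polylogarithmic factor. For $n$ divisible by three, we construct a schedule of triples that is private at every $\rho$ for $(1-o(1))\sqrt{n/27}$ iterations (Theorem~\ref{thm:three}).

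\item Groups of four do polynomially better. For infinitely many $n$, they can be private at every $\rho$ for $(n/128)^{3/5}$ iterations (Theorem~\ref{thm:four}). The gap ranks the two sizes in the opposite order, since it is at most $(n-1)/3$ for groups of four.

\item One step is a result in additive combinatorics. Suppose that, in a family of zero-sum triples among $n$ real vectors, any $t$ triples through a common point span at least $\sqrt t$ dimensions. Then the family has at most $n^{3/2}\log^{O(1)}n$ triples (Theorem~\ref{thm:zerosum}).
\end{itemize}

\section{Group-based Averaging by ADMM}
User $k\in[n]$ holds a model $w_k$ and an initial dual variable $\lambda_k^0$, both secret. The algorithm treats coordinates separately, so we take both to be real numbers. Logarithms are to base two.

\subsection{The Aggregation Algorithm}
\begin{definition}[Schedule]
A schedule with group size $s$ is a sequence $\pi_1,\dots,\pi_T$ of partitions of $[n]$ into groups of size $s$. It is \emph{linear} if no two users share a group twice.
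\end{definition}

The schedule and the penalty $\rho>0$ are public and fixed in advance. Starting from $z^0=0$, iteration $i$ of the protocol in~\cite{jeon} computes
\begin{align*}
x_k^i&=\frac{2w_k-\lambda_k^{i-1}+\rho z^{i-1}}{2+\rho}, &
y_k^i&=x_k^i+\frac{\lambda_k^{i-1}}{\rho},\\
\lambda_k^i&=\lambda_k^{i-1}+\rho(x_k^i-z^i), &
z^i&=\frac1n\sum_j y_j^i .
\end{align*}
User $k$ sends $y_k^i$ to its group in $\pi_i$. Each $g\in\pi_i$ announces $\sum_{j\in g}y_j^i$, from which everyone obtains $z^i$.

\subsection{The View of a Curious User}
\begin{definition}[Privacy]
The view of $k$ consists of $w_k$, $\lambda_k^0$, the messages sent to $k$, and all group sums. User $k$ \emph{recovers} $j$ if $w_j$ is a function of this view. A schedule is \emph{private at $\rho$} if no user recovers another.
\end{definition}

This is the unique-solvability criterion of~\cite{jeon}. It makes no statement about statistical estimation. Make the invertible change of variables
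\[
q=\frac{2}{2+\rho}\in(0,1),\quad a_j=\frac{2w_j}{\rho},\quad b_j=\frac{\lambda_j^0-2w_j}{\rho}.
\]

\begin{definition}[Silent Pair]
A pair of vectors $(a,b)$ is \emph{silent} if
\begin{equation}\label{eq:silent}
\sum_{j\in g}(a_j+q^ib_j)=0\qquad(i\in[T],\ g\in\pi_i).
\end{equation}
It is \emph{$k$-silent} if, in addition,
\begin{equation}\label{eq:ksilent}
a_k=b_k=0\quad\text{and}\quad a_j+q^ib_j=0
\end{equation}
whenever $j$ shares a group with $k$ in $\pi_i$.
\end{definition}

\begin{lemma}\label{lem:view}
User $k$ recovers $j$ if and only if every $k$-silent pair has $a_j=0$.
\end{lemma}
\begin{proof}
Put $y_j^0=\lambda_j^0/\rho$. The updates give $\lambda_j^i=\rho(y_j^i-z^i)$ for $i\ge0$, and hence
\[
y_j^i=qw_j+qy_j^{i-1}+(1-2q)z^{i-1}.
\]
Thus $y_j^i=a_j+q^ib_j+c_i$, where $c_0=0$ and $c_i=qc_{i-1}+(1-2q)z^{i-1}$. Also $z^i=c_i+\frac1n\sum_j(a_j+q^ib_j)$. By induction on $i$, the view of $k$ and the values of the linear forms in \eqref{eq:silent} and \eqref{eq:ksilent} determine each other. These values determine $a_j$ exactly when $a_j$ vanishes on the common kernel of the forms.
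\end{proof}

\begin{lemma}\label{lem:repeat}
Two users who share a group twice recover each other, at every $\rho$.
\end{lemma}
\begin{proof}
If $a_j+q^ib_j=a_j+q^{i'}b_j=0$ with $i\ne i'$, then $a_j=0$.
\end{proof}

For example, the nine-user schedule in~\cite{jeon} cycles through four partitions. It is said to protect seven iterations, but it has leaked by the fifth.

\section{The Privacy Limit for Groups of Three}
In this section the schedule is linear and $s=3$. It has $nT/3$ triples, and $T<n$. We write $L=\log n$. All implied constants are absolute.

\subsection{Treating the Penalty as a Variable}
We now regard $q$ as an indeterminate, and silent pairs as solutions with entries in $\R[q]$. Call $j$ \emph{hidden} from $k$ if some such $k$-silent pair has $a_j\ne0$.

\begin{lemma}\label{lem:generic}
Outside a set of at most $n^3$ algebraic values of $\rho$, every user $k$ recovers every user that is not hidden from $k$.
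\end{lemma}
\begin{proof}
Fix $k$, and let the matrix of \eqref{eq:silent} and \eqref{eq:ksilent} have rank $r$ over $\R(q)$. Choose a nonzero $r\times r$ minor. It is an integer polynomial of degree at most $nT$, since only $n$ columns involve $q$. If $j$ is not hidden, then clearing denominators shows that $a_j$ vanishes on the kernel over $\R(q)$. Appending the form $a_j$ as a row therefore leaves the rank at $r$. At any numerical $q$ where the minor is nonzero, both matrices still have rank $r$, and Lemma~\ref{lem:view} applies. The $n$ minors have at most $n^2T\le n^3$ roots in total.
\end{proof}

\begin{definition}[Safe and Balanced Triples]
A scheduled triple $g$ is \emph{safe} if, for each $k\in g$, another member of $g$ is hidden from $k$. It is \emph{balanced} if $\sum_{j\in g}a_j=0$ for every silent pair. By \eqref{eq:silent}, $\sum_{j\in g}b_j=0$ then holds as well.
\end{definition}

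We will bound the unbalanced triples and the balanced safe triples separately. Both arguments use the \emph{order} $\ord f$ of a nonzero polynomial, the smallest exponent that occurs in it. By Gaussian elimination, the nonzero elements of a real space of polynomials of dimension $D$ have exactly $D$ distinct orders. The same holds in $\R[q]/(q^R)$. From here on, all spans and dimensions are over $\R$.

\subsection{Few Triples Are Unbalanced}
We first show that a silent pair involves few orders. The trace estimate in the proof is the one behind rank bounds for design matrices~\cite{bdwy}.

\begin{lemma}\label{lem:orders}
Let $n\ge9$, $h=\lceil8\sqrt n\rceil$ and $T\ge2h$. For every silent pair, the spans of $\{a_j\}$ and of $\{b_j\}$ have dimension at most $\sqrt n$.
\end{lemma}
\begin{proof}
Put $b_j'=q^hb_j$. Equation~\eqref{eq:silent} gives
\begin{align}
\sum_{j\in g}a_j&=-q^t\sum_{j\in g}b_j' &&(g\in\pi_{h+t},\ 1\le t\le h),\label{eq:late}\\
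\sum_{j\in g}b_j'&=-q^t\sum_{j\in g}a_j &&(g\in\pi_{h-t},\ 0\le t<h).\label{eq:early}
\end{align}
Let $U_R$ and $V_R$ be the spans of $\{a_j\}$ and $\{b'_j\}$ modulo $q^R$. Let $D_R$ and $E_R$ be their dimensions. We claim that
\begin{equation}\label{eq:boot}
E_R\le h/6\quad\Longrightarrow\quad D_R\le\sqrt n .
\end{equation}

Form the $n\times R$ matrix whose row $j$ lists the first $R$ coefficients of $a_j$. Let $\Pi$ be the orthogonal projection onto its column space, which has dimension $D_R$. Let $P_t$ be the orthogonal projection of $\R^n$ that averages over each group of $\pi_{h+t}$.

The rank of $P_t\Pi$ is the dimension of the span, modulo $q^R$, of the sums $\sum_{j\in g}a_j$ with $g\in\pi_{h+t}$. By \eqref{eq:late}, this span lies in $U_R\cap q^tV_R$. Its dimension is thus at most the number of pairs $(\alpha,\beta)$ of orders of $U_R$ and $V_R$ with $\alpha-\beta=t$. Summing over $t$,
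\[
\sum_{t=1}^h\tr(P_t\Pi)\le\sum_{t=1}^h\rank(P_t\Pi)\le D_RE_R .
\]
By linearity of the schedule, $3\sum_tP_t=hI+G$, where $G$ is the adjacency matrix of a simple $2h$-regular graph. Cauchy--Schwarz gives $|\tr(G\Pi)|\le\sqrt{2hnD_R}$. If $E_R\le h/6$, we obtain
\[
hD_R-\sqrt{2hnD_R}\le3D_RE_R\le hD_R/2 .
\]
So $D_R\le8n/h\le\sqrt n$, proving \eqref{eq:boot}. By \eqref{eq:early}, the claim also holds with $D_R$ and $E_R$ exchanged.

Now $D_0=E_0=0$, and each dimension grows by at most one when $R$ does. Since $\sqrt n+1\le h/6$, induction gives $D_R,E_R\le\sqrt n$ for all $R$. Take $R$ larger than all the degrees.
\end{proof}

The next lemma adapts the Kikuchi graph argument for three-query locally decodable codes~\cite{agkm,hkmms}. Orders take the place of message bits, and one order may occur many times at a user.

\begin{lemma}\label{lem:kikuchi}
Let $a_1,\dots,a_n\in\R[q]$. Let $\cH$ be a set of $e\ge1$ scheduled triples with $\sum_{j\in g}a_j\ne0$, and label each by $\alpha(g)=\ord\sum_{j\in g}a_j$. Suppose that each label occurs on at most $M$ triples of $\cH$, and on at most $d$ of those through any one user. Then
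\[
(e/n)^2\le64\log(2n)\,\max\bigl\{dT,\sqrt{dMT}\bigr\}.
\]
\end{lemma}
\begin{proof}
As $e/n\le T$, we may assume $d\le e/n$. A \emph{link} is a pair $(g,g')$ of intersecting triples of $\cH$ with $\alpha(g)<\alpha(g')$. Its label is $\alpha(g)$. With degrees taken in $\cH$, the number $Q$ of links satisfies
\begin{align*}
Q&\ge\tfrac12\sum_k\deg(k)(\deg(k)-d)\\
&\ge\tfrac12(9e^2/n-3ed)\ge3e^2/n .
\end{align*}
For each link, fix names $g=\{k,j_1,j_2\}$ and $g'=\{k,j_1',j_2'\}$. The common user cancels from the difference of the two sums, so
\begin{equation}\label{eq:link}
\ord(a_{j_1}+a_{j_2}-a_{j_1'}-a_{j_2'})=\alpha(g).
\end{equation}

Consider the $Q_\alpha$ links with a given label $\alpha$. We have $Q_\alpha\le3MT$. At most $2dT$ of them have a prescribed $j_1$, as we see by choosing $g$, then $k$, then $g'$. Choosing in reverse gives the same bound for a prescribed $j_1'$. At most $2d$ have both prescribed, because $k$ and $j_1'$ determine $g'$. The same bounds hold for $j_2$ and $j_2'$.

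\emph{The graph.} Put
\[
\ell_0=\min\bigl\{n/T,\ n\sqrt{d/(MT)}\bigr\},\qquad \ell=\lceil\ell_0\rceil .
\]
A \emph{state} is a pair of sequences, each of $\ell$ signed users $\pm j$, with repetition allowed. The set $\Omega$ of states has size $(2n)^{2\ell}$. For a state $u$, let $Z(u)$ be the signed sum of the $a_j$ over the first sequence, minus the signed sum over the second.

Define a multigraph $G_\alpha$ on $\Omega$ as follows. Choose a link with label $\alpha$, one position in each sequence, and the contents of the other $2\ell-2$ positions. Join the state with $(+j_1,+j_1')$ in the chosen positions to the state with $(-j_2,-j_2')$ there. This gives $Q_\alpha\ell^2|\Omega|/(4n^2)$ edges. By \eqref{eq:link}, every edge $uv$ has $\ord(Z(u)-Z(v))=\alpha$.

Fix the link and the two positions, and fill the other positions uniformly at random. The degree of an endpoint is a sum over pairs of positions, each of which uses two, one or none of the fixed ones. By the counts above, its expectation is at most
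\[
2d+2(\ell-1)\frac{2dT}{2n}+(\ell-1)^2\frac{6MT}{4n^2}\le6d .
\]
So at least half of the edges have endpoint degrees summing to at most $24d$. Choosing greedily among these gives a matching $F_\alpha$ with
\[
\frac{2|F_\alpha|}{|\Omega|}\ge\frac{2}{48d}\cdot\frac{Q_\alpha\ell^2}{4n^2}=\frac{Q_\alpha\ell^2}{96dn^2}.
\]

\emph{Entropy.} We finish as in the entropy bound for two-query codes~\cite{gkst}. Let $u$ be a uniform state, and let $Z_\alpha$ be the coefficient of $q^\alpha$ in $Z(u)$. Partition $\Omega$ into the pairs of $F_\alpha$ and singletons. The part containing $u$ determines $Z_0,\dots,Z_{\alpha-1}$. When that part is a pair, $Z_\alpha$ takes two different values on it. Hence the conditional entropy $H(Z_\alpha\mid Z_0,\dots,Z_{\alpha-1})$ is at least $2|F_\alpha|/|\Omega|$. The chain rule gives
\[
2\ell\log(2n)\ge H(Z(u))\ge\frac{Q\ell^2}{96dn^2}.
\]
With $Q\ge3e^2/n$ and $\ell\ge\ell_0$, this yields $(e/n)^2\le64dn\log(2n)/\ell_0$, as required.
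\end{proof}

An unbalanced triple has two labels, one from $a$ and one from $b$. Together they determine its iteration, so they cannot both be repeated too often.

\begin{lemma}\label{lem:unbalanced}
If $n$ is large and $T\ge\sqrt nL^6$, then fewer than $nT/(3L)$ triples are unbalanced.
\end{lemma}
\begin{proof}
Let $\cG$ be the set of unbalanced triples, and suppose $|\cG|\ge nT/(3L)$. A real vector space is not a finite union of proper subspaces. So one silent pair has nonzero sums on all of $\cG$. For $g\in\cG$ put
\[
\alpha(g)=\ord\sum_{j\in g}a_j,\qquad\beta(g)=\ord\sum_{j\in g}b_j .
\]
If $g\in\pi_i$, then $\alpha(g)-\beta(g)=i$. Thus two triples through one user that agree in one label differ in the other.

Let $M_a(g)$ count the triples of $\cG$ with the same $\alpha$-label as $g$. Let $d_a(g)$ be the maximum, over $j\in g$, of the number of these that contain $j$. Define $M_b$ and $d_b$ in the same way from $\beta$. By Lemma~\ref{lem:orders}, each label takes at most $\sqrt n$ values. Hence $d_a(g),d_b(g)\le\sqrt n$.

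Fix a user and an $\alpha$-label, and suppose that $r\ge1$ triples through this user carry this label. Their $\beta$-labels are distinct, so at most $r/12$ of them have $M_b(g)>12|\cG|/r$. The numbers $r$ sum to $3|\cG|$. Hence at most $|\cG|/4$ triples have $d_a(g)M_b(g)>12|\cG|$. The same holds with $a$ and $b$ exchanged. As $12|\cG|\le4nT$, at least half of the triples of $\cG$ satisfy
\[
d_aM_b\le4nT\quad\text{and}\quad d_bM_a\le4nT .
\]
Multiplying shows that each of these has $d_aM_a\le4nT$ or $d_bM_b\le4nT$. The two cases are treated alike, so suppose that the first holds for at least $|\cG|/4$ triples.

Split the range $[1,\sqrt n]$ of $d_a$ dyadically into at most $L$ intervals. We obtain $d\le\sqrt n$ and a set $\cH$ of at least $nT/(12L^2)$ triples on which $d/2<d_a\le d$ and $M_a\le8nT/d$. Lemma~\ref{lem:kikuchi} with $M=8nT/d$ gives
\[
\frac{T^2}{144L^4}\le64\log(2n)\,\sqrt{8n}\;T .
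\]
Thus $T=O(\sqrt nL^5)$, a contradiction for large $n$.
\end{proof}

\subsection{Few Balanced Triples Are Safe}
On a balanced triple, a silent pair satisfies relations that no longer involve the iteration. We bound such triples with the following general result. Its last step is the argument of Arora, Barak and Steurer~\cite{abs} that a graph whose small sets expand has few large eigenvalues.

\begin{theorem}\label{thm:zerosum}
There is an absolute constant $B$ with the following property. Let $u_1,\dots,u_n$ be vectors in a real vector space, and let $\cH$ be a family of triples $g\subseteq[n]$ with $\sum_{j\in g}u_j=0$. Suppose that, for every $t$, the vectors of any $t$ triples through a common point span at least $\sqrt t$ dimensions. Then $|\cH|=O(n^{3/2}\log^Bn)$.
\end{theorem}
\begin{proof}
Fix $B$ with $6(24/25)^B\le2^{-33}$. Consider disjoint nonempty sets $V_1,V_2,V_3\subseteq[n]$ of sizes $n_1,n_2,n_3$. Put $N=n_1n_2n_3$, and let $e$ count the triples of $\cH$ with one point in each set. Choose the sets to maximize
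\[
\Phi=\frac{e}{\sqrt N\,\log^B(2N)} .
\]
A random three-coloring shows that some choice has $e\ge\frac29|\cH|$. It therefore suffices to bound the maximum by a constant. Number the sets so that $n_1\le n_2\le n_3=m$. Since $\Phi\le\sqrt N\le m^{3/2}$, it is enough to reach a contradiction when $\Phi\ge1$ and $m$ exceeds a large constant. From now on we keep only the $e$ triples and the points of $V=V_1\cup V_2\cup V_3$.

If shrinking the sets multiplies $N$ by $\mu>0$, then by maximality the fraction of triples that survive is at most
\begin{equation}\label{eq:max}
\sqrt\mu\,\Bigl(\frac{\log(2\mu N)}{\log(2N)}\Bigr)^{B}.
\end{equation}
Deleting $j\in V_r$ shows that $e-\deg(j)\le e\sqrt{1-1/n_r}$, which also holds when $n_r=1$. So $\deg(j)\ge e/(2n_r)$. The probability measure $\nu(j)=\deg(j)/(3e)$ therefore satisfies
\begin{equation}\label{eq:measure}
|S\cap V_r|/n_r\le6\nu(S)\qquad(S\subseteq V).
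\end{equation}

Choose a uniform triple, and then a uniform ordered pair $(X,Y)$ of distinct points in it. Both points have law $\nu$. The operator $Kf(j)=\E[f(Y)\mid X=j]$ is a self-adjoint contraction for the norm $\|f\|=(\E f(X)^2)^{1/2}$.

\emph{Many large eigenvalues.} Since $e\ge\sqrt N$, some point of $V_1$ has degree at least $e/n_1\ge\sqrt m$. So the vectors $u_j$, $j\in V$, span at least $m^{1/4}$ dimensions. For every linear functional $\phi$, the function $f(j)=\phi(u_j)$ sums to zero on each triple, and hence $Kf=-f/2$. Therefore, for every integer $t\ge1$,
\begin{equation}\label{eq:tracelow}
\tr K^{2t}\ge4^{-t}m^{1/4}.
\end{equation}

\emph{Small sets expand.} Put $\gamma=m^{-1/8}$. Let $S,S'\subseteq V$ with $\nu(S)\le\gamma$. For $r\ne r'$, shrink $V_r$ to $S\cap V_r$ and $V_{r'}$ to $S'\cap V_{r'}$. If either set becomes empty, no triple survives. Otherwise \eqref{eq:measure} gives $\mu\le36\nu(S)\nu(S')$ and, for large $m$,
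\[
\mu\le6\gamma\le(2m^3)^{-1/25}\le(2N)^{-1/25}.
\]
The ratio of logarithms in \eqref{eq:max} is then at most $24/25$. Averaging over the six pairs $(r,r')$, we get
\begin{equation}\label{eq:sse}
\Pr[X\in S,\ Y\in S']\le2^{-33}\sqrt{\nu(S)\nu(S')}.
\end{equation}
Let $f,f'\ge0$ have norm one, with $f$ supported on a set of measure at most $\gamma$. By \eqref{eq:sse} and Cauchy--Schwarz,
\begin{align*}
&\E\min\{f(X)^2,f'(Y)^2\}\\
&\quad=\int_0^\infty\Pr[f(X)^2>\tau,\ f'(Y)^2>\tau]\,d\tau\le2^{-33}.
\end{align*}
The corresponding maximum has expectation at most $2$. Writing $f(X)f'(Y)$ as a minimum times a maximum, Cauchy--Schwarz gives $\E f(X)f'(Y)\le2^{-16}$. Thus $\|Kf\|\le2^{-16}$.

\emph{Few large eigenvalues.} Now let $f\ge0$ have mean one. The set where $f>1/\gamma$ has measure at most $\gamma$. The restriction of $f$ to its complement has norm at most $\gamma^{-1/2}$. Hence $\|Kf\|\le2^{-16}\|f\|+\gamma^{-1/2}$. Since $Kf$ is again nonnegative with mean one, iteration gives
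\[
\|K^tf\|\le2^{-16t}\|f\|+2\gamma^{-1/2}.
\]
Apply this to $f_j=\mathbf 1_{\{j\}}/\nu(j)$. The functions $\sqrt{\nu(j)}f_j$ form an orthonormal basis and $|V|\le3m$, so
\[
\tr K^{2t}=\sum_j\nu(j)\|K^tf_j\|^2\le6m\,2^{-32t}+8m^{1/8}.
\]
Take $t=\lceil(\log m)/32\rceil$. Comparison with \eqref{eq:tracelow} gives
\[
m^{1/4}\le4m^{1/16}(6+8m^{1/8})\le56\,m^{3/16},
\]
which is false for large $m$.
\end{proof}

\begin{lemma}\label{lem:balanced}
At most $O(n^{3/2}L^B)$ triples are both balanced and safe.
\end{lemma}
\begin{proof}
For each $k$, choose one $k$-silent pair $(a^{(k)},b^{(k)})$ with $a_j^{(k)}\ne0$ for all $j$ hidden from $k$. This again amounts to avoiding finitely many proper subspaces. Put
\[
u_j=\bigl(a_j^{(k)},b_j^{(k)}\bigr)_{k\in[n]}\in\R[q]^{2n}.
\]
These vectors sum to zero on every balanced triple.

Take $t$ safe triples through $k$, and let their vectors span $D$ dimensions. In each triple pick a member $j$ hidden from $k$. By \eqref{eq:ksilent}, the iteration of that triple equals $\ord a_j^{(k)}-\ord b_j^{(k)}$. Each of these two orders takes at most $D$ values, and the $t$ iterations are distinct. So $t\le D^2$, and Theorem~\ref{thm:zerosum} applies.
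\end{proof}

\subsection{The Number of Private Iterations}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $n$. A schedule of triples with $T\ge\sqrt n\log^Cn$ is private for at most $n^3$ values of $\rho$, all algebraic. If the schedule is linear, then outside a set of at most $n^3$ algebraic values of $\rho$, all but a $2/\log n$ fraction of its triples contain a user who recovers both other members.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:repeat}, a schedule that is not linear is never private. For a linear schedule take $C=B+2$, which exceeds $6$. Lemmas~\ref{lem:unbalanced} and~\ref{lem:balanced} show that at most $2nT/(3L)$ of the $nT/3$ triples are safe. Every other triple has a member from which neither partner is hidden. Lemma~\ref{lem:generic} completes the proof.
\end{proof}

Each user lies in $T$ triples, so in the linear case at least $(2/3-o(1))n$ models are recovered by some other user. For a transcendental $\rho$, the theorem applies even to schedules chosen with knowledge of $\rho$.

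\section{The Group Constructions}
In this section $q\in(0,1)$ is again a number. We describe a pair $(a,b)$ by the affine functions $f_j(\theta)=a_j+\theta b_j$. Iteration $i$ evaluates them at $\theta=q^i$. By Lemma~\ref{lem:view}, we need for all $j\ne k$ a $k$-silent pair with $f_j(0)\ne0$.

\subsection{Groups of Three}
\begin{theorem}\label{thm:three}
For $n=3m^2$, there is a schedule of triples with $T=m$ that is private at every $\rho>0$. For all $n$ divisible by three, there is one with $T\ge(1-o(1))\sqrt{n/27}$.
\end{theorem}
\begin{proof}
Let $X,Y,Z$ be disjoint copies of $\Z_m$. The users are the arcs from $X$ to $Y$, from $Y$ to $Z$, and from $Z$ to $X$. For $i\in[m]$, the groups of $\pi_i$ are the directed triangles $xyz$ with $x+y+z\equiv i$. Every arc lies in exactly one of them.

Assign an affine function $\phi_v$ to each vertex, and give the arc $uv$ the function $\phi_v-\phi_u$. These differences sum to zero around each triangle, so the pair is silent.

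By symmetry, let $k$ be the arc $x_0y_0$. For $z\in Z$, let $i(z)\in[m]$ be the iteration containing the triangle $x_0y_0z$. Set
\[
\phi_{x_0}=\phi_{y_0}=0,\qquad\phi_z(\theta)=1-\theta/q^{i(z)} .
\]
Set $\phi_x=2$ on the rest of $X$ and $\phi_y=3$ on the rest of $Y$. Then $f_k=0$. The partners of $k$ in iteration $i(z)$ have the functions $\pm\phi_z$, which vanish at $q^{i(z)}$. So the pair is $k$-silent. At $\theta=0$, the two ends of every arc other than $k$ have different values. This proves privacy.

For large $n=3p$, put $m=\lfloor\sqrt p/3\rfloor-1$, and choose $m'\in\{m,m+1\}$ with the parity of $p$. Then $(p-m'^2-8m^2)/2$ is a nonnegative integer of size $O(m)$. By Lagrange's four-square theorem it equals $t_1^2+\dots+t_4^2$, with $t_r=O(\sqrt m)$. Hence
\[
p=m'^2+\sum_{r=1}^4\bigl((m+t_r)^2+(m-t_r)^2\bigr).
\]
Run the construction on nine disjoint blocks of users, one for each square, and stop after $m-O(\sqrt m)$ iterations. Extend the pairs above by zero to the other blocks. Each is then also $k$-silent for every $k$ outside its block, so no user recovers another.
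\end{proof}

If $\{\mathbf e_v\}$ is a basis indexed by the vertices, the arc vectors $\mathbf e_v-\mathbf e_u$ and the $m^3$ triangles satisfy the hypotheses of Theorem~\ref{thm:zerosum}. The exponent $3/2$ there is therefore also optimal.

\subsection{Groups of Four}
\begin{theorem}\label{thm:four}
For every integer $h\ge2$ and $n=4(2h-1)^5$, there is a schedule with groups of four and $T=h^3\ge(n/128)^{3/5}$ that is private at every $\rho>0$.
\end{theorem}
\begin{proof}
Put $m=2h-1$. Consider the $4\times4$ matrices $\xi$ over $\Z_m$ with zero diagonal and zero row sums. A user of \emph{role} $r\in[4]$ is a possible value of row $r$ together with column $r$. Each role has $m^2\cdot m^3$ users, and each matrix defines a group with one user of each role.

Let $\eta_r$ be the first off-diagonal entry of row $r$ minus the second. Since $m$ is odd, any values of $\eta_r$ and of one off-diagonal entry determine exactly one row $r$. Write each $i\in[h^3]$ as
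\[
i=1+i_1+hi_2+h^2i_3,\qquad0\le i_1,i_2,i_3<h,
\]
and put $i_4=0$. Let $\pi_i$ consist of the groups whose matrices satisfy $\eta_r-\eta_{r'}\equiv i_r-i_{r'}$ for all $r,r'$. Given $i$, a user's row determines every $\eta_r$, and its column then determines the other rows. So $\pi_i$ is a partition.

Users of roles $r$ and $r'$ both carry the \emph{tag} of $\{r,r'\}$, namely the entries $\xi_{rr'}$ and $\xi_{r'r}$. Within a role, a user is determined by its three tags. Let $\psi$ assign an affine function to each value of the tag of $\{r,r'\}$. The \emph{transfer} of $\psi$ from $r$ to $r'$ subtracts this function at each user of role $r$ and adds it at each user of role $r'$. Members of a group agree on their tags, so any sum of transfers is silent.

Let $k$ have role $\kappa$, and let $j\ne k$ have role $r$. If $r=\kappa$, then $j$ and $k$ differ in some tag. Transfer the constant $1$ on $j$'s value of that tag and $0$ on all other values. The functions of $k$ and of all its partners are zero, and $f_j(0)=\pm1$.

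Suppose instead that $r\ne\kappa$, and let $r',r''$ be the remaining roles. For distinct $t,t'\ne\kappa$, define an integer $\epsilon_t$ from a value of the tag of $\{t,t'\}$ as follows. Its entry $\xi_{tt'}$ and the entry $\xi_{t\kappa}$ of $k$'s column determine a row $t$, and hence a value $\eta_t$. Subtract $k$'s value of $\eta_\kappa$, and let $\epsilon_t$ be the representative with $|\epsilon_t|<h$. In $k$'s group in $\pi_i$ we have $\epsilon_t=i_t-i_\kappa$, whichever tag is used. Put $(c_1,\dots,c_4)=(1,h,h^2,-1-h-h^2)$. These numbers sum to zero, so in that group
\begin{equation}\label{eq:digits}
i=1+c_r\epsilon_r+c_{r'}\epsilon_{r'}+c_{r''}\epsilon_{r''}.
\end{equation}
Make the following three transfers, each computed from its own tag:
\begin{align*}
r\to r'\ \text{ and }\ r'\to r''&:\quad q^{1+c_{r'}\epsilon_{r'}},\\
r''\to r&:\quad\theta\,q^{-c_r\epsilon_r-c_{r''}\epsilon_{r''}}.
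\end{align*}
Then $f_k=0$. By \eqref{eq:digits}, the three amounts agree at $\theta=q^i$ in $k$'s group in $\pi_i$. Each partner of $k$ gains what it loses, so the pair is $k$-silent. At $\theta=0$, user $j$ loses a power of $q$ and gains nothing. Hence $f_j(0)\ne0$.
\end{proof}

\section{Related Work}
The protocol, the privacy criterion and the connection with resolvable designs are due to Jeon et al.~\cite{jeon}. Their analysis counts equations about one target and sets the group sums aside. Lemma~\ref{lem:view} shows why the sums matter: across all iterations they involve only $2n$ unknowns. We know of no published bound for this protocol with triples that improves on the counting bound $(n-1)/2$.

Leakage through repeated sums is well documented in other settings. So et al.~\cite{so} study it for secure aggregation with changing participants. El Mrini, Cyffers and Bellet~\cite{mrini} reconstruct inputs to gossip averaging by solving a linear system, and Yu et al.~\cite{yu} attack decentralized secure aggregation with lattice methods. Closest in aim, Dekker, Erkin and Conti~\cite{dekker} relate the number of colluders needed for reconstruction to the girth of the network. Their adversaries see sums over their own neighborhoods. Here every sum is public and partners also see individual messages.

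Our proofs borrow from coding theory and spectral graph theory. The trace estimate in Lemma~\ref{lem:orders} follows~\cite{bdwy}, and we add the induction over truncations. In Lemma~\ref{lem:kikuchi}, cancelling a shared point and passing to a Kikuchi graph follow Alrabiah et al.~\cite{agkm} and the combinatorial treatment of Hsieh et al.~\cite{hkmms}. The entropy step appears in~\cite{gkst}. The step from small-set expansion to eigenvalue counts follows~\cite{abs}. Taking potential differences along arcs, as in Theorem~\ref{thm:three}, is the standard cut space construction.

Theorem~\ref{thm:zerosum} is related to Freiman-type theorems. The polynomial Freiman--Ruzsa theorem~\cite{ggmt} finds subspace structure in subsets of $\mathbb F_2^n$ with small doubling. Cohen~\cite{cohen} obtains such structure whenever $|A+A|\le|A|^{2-\eta}$, which corresponds to our threshold of $n^{3/2}$ triples. Our statement is over $\R$ and asks for a much weaker drop in dimension. In return it comes within a polylogarithmic factor of the threshold and has an elementary proof.

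\section{Conclusion}
For a fixed generic penalty, the best schedule of triples prevents exact recovery by a single curious user for $\sqrt n\log^{O(1)}n$ iterations, although the gap can be linear in $n$. For infinitely many $n$, groups of four protect $\Omega(n^{3/5})$ iterations.

The upper bound is asymptotic. Our exponent $C$ is several hundred, so the bound says nothing about the two-iteration experiments with 9 and 15 peers in~\cite{jeon}. It also assumes exact arithmetic. It remains open whether the logarithmic factor is needed, whether a schedule tailored to one algebraic penalty can do better, and what the optimal exponent is for groups of four.

\begin{thebibliography}{99}
\bibitem{jeon} B. Jeon, S. M. Ferdous, M. R. Rahman, and A. Walid, ``Privacy-preserving decentralized aggregation for federated learning,'' in \emph{IEEE INFOCOM Workshops}, 2021. Numbering follows arXiv:2012.07183.
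\bibitem{rw} D. K. Ray-Chaudhuri and R. M. Wilson, ``Solution of Kirkman's schoolgirl problem,'' in \emph{Proc. Sympos. Pure Math.}, vol.~19, 1971.
\bibitem{bdwy} B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, ``Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes,'' in \emph{STOC}, 2011. arXiv:1009.4375.
\bibitem{agkm} O. Alrabiah, V. Guruswami, P. K. Kothari, and P. Manohar, ``A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation,'' in \emph{STOC}, 2023. arXiv:2308.15403.
\bibitem{hkmms} J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munh\'a Correia, and B. Sudakov, ``Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs,'' arXiv:2401.11590, 2024.
\bibitem{gkst} O. Goldreich, H. Karloff, L. J. Schulman, and L. Trevisan, ``Lower bounds for linear locally decodable codes and private information retrieval,'' \emph{Computational Complexity}, vol.~15, 2006.
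\bibitem{abs} S. Arora, B. Barak, and D. Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{so} J. So, R. E. Ali, B. G\"uler, J. Jiao, and A. S. Avestimehr, ``Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning,'' in \emph{AAAI}, 2023.
\bibitem{mrini} A. El Mrini, E. Cyffers, and A. Bellet, ``Privacy attacks in decentralized learning,'' in \emph{ICML}, 2024. arXiv:2402.10001.
\bibitem{yu} W. Yu, C. Ji, J. Bjerva, and Q. Li, ``When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning,'' arXiv:2609.08476, 2026.
\bibitem{dekker} F. W. Dekker, Z. Erkin, and M. Conti, ``Topology-based reconstruction prevention for decentralised learning,'' \emph{Proc. Privacy Enhancing Technologies}, 2025(1), pp.~553--566.
\bibitem{ggmt} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' \emph{Annals of Mathematics}, vol.~201, 2025.
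\bibitem{cohen} A. Cohen, ``Moderate-doubling sets in $\mathbb F_2^n$ intersect subspaces,'' preprint, 2025.
\end{thebibliography}

\end{document}
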